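# Sharp Noise Thresholds for Accelerated Convergence of Stochastic Momentum Methods in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

With constant parameters and noisy gradients, Nesterov's accelerated gradient method is a Markov chain. We determine, up to absolute constants, how much noise this chain tolerates on smooth strongly convex problems. Let $\mu$ be the strong convexity constant, $\kappa$ the condition number, $\sigma$ the sub-Gaussian noise level and $M$ the Lipschitz constant of the Hessian. With Nesterov's parameters, the law of the iterates converges in the 1-Wasserstein metric like $\exp(-(1-\eta)k/\sqrt\kappa)$ whenever $\sigma\le c\eta^2\kappa^{1/4}\mu^2/M$. The leading constant in the exponent is optimal. So is the order of the threshold: at $\sigma=C\kappa^{1/4}\mu^2/M$ there can be several stationary distributions. Above this threshold a smaller momentum still accelerates. For additive noise, the best worst-case relaxation time over all stepsizes and momentum parameters has order
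$$\min\big\{\kappa,\ \sqrt\kappa+(\kappa M\sigma/\mu^2)^{2/5}\big\}.$$
The results are dimension-free and extend to any concave modulus of continuity of the Hessian. We also treat state-dependent noise, and noise that has only a finite variance and a density.

## 1 Introduction

Momentum methods are standard tools for the large convex problems of machine learning. On a smooth strongly convex objective with condition number $\kappa$, Nesterov's accelerated gradient (AG) method [Nes04] reduces the error by a constant factor in $O(\sqrt\kappa)$ iterations, while gradient descent needs order $\kappa$. In applications the gradients are usually noisy. With constant parameters the iterates then keep fluctuating, and one asks how quickly their distribution settles. For stochastic gradient descent (SGD), the time scale is $O(\kappa)$ [DDB20].

Can, Gürbüzbalaban and Zhu [CGZ19] studied this question for the accelerated stochastic gradient (ASG) method. They proved accelerated Wasserstein rates for quadratics. For general $\mu$-strongly convex, $L$-smooth objectives, their Theorem 13 and Proposition 14 state the rate $(1-1/(8\sqrt\kappa))^k$ in the 1-Wasserstein metric when
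$$\sigma^2\le RL/(4\sqrt\kappa).$$
Here $R$ is the level of a Lyapunov function below which the transition densities are comparable, so $R$ itself depends on the noise. For Gaussian noise and $\mu=1$, the formula in their Corollary 15 gives $R\le\sigma^2\log\kappa/(128\kappa^{3/2})$. In that case no $\sigma>0$ satisfies the condition, and the tolerable amount of noise is left undetermined.

Several later works prove contraction of momentum chains by running two copies with the same noise. Wu [Wu26] treats ASG under weak moment assumptions; his explicit mean-square condition for arbitrary momentum $\beta$ requires a stepsize $O(\mu(1-\beta)^2/L^2)$. The contraction results for kinetic Langevin schemes [LPW24] and for a sampler built on Nesterov's recursion [Sha26] require high friction and give relaxation times of order $\kappa$. The accelerated mixing result in [Sha26] is for quadratics. Square-root rates beyond quadratics are known for the underdamped Langevin diffusion [CLW23, Lu26]. Those proofs use its explicit Gibbs distribution, which has no counterpart for ASG.

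**Contributions:** We show that the tolerable noise is governed by the modulus of continuity of the Hessian, evaluated at one length scale.

First, for Nesterov's parameters we obtain an explicit threshold. For a Lipschitz Hessian, it grows like $\kappa^{1/4}$. We also replace the constant $1/8$ of [CGZ19] by any constant below the optimal value $1$, and the noise need not have a density (Theorem 1).

Second, we prove linear convergence for general stepsize and momentum (Theorem 2). This includes cases where the Hessian varies by much more than $\mu$ over the region that the chain explores. With a density assumption as in [CGZ19], finite variance suffices, at the cost of a logarithm (Theorem 3). Our condition on the noise level is sharp: when it fails by a large enough constant factor, the stationary distribution need not be unique (Theorem 4).

Third, we find the optimal worst-case rate of ASG at every noise level (Theorem 5). To our knowledge, neither the threshold nor this rate was known.

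We use two inputs that do not appear in [CGZ19]. One is the modulus of the Hessian, which Theorem 4 shows to be necessary. The other is a mean-square Lipschitz bound on the noise, which is automatic for additive noise.

Several ingredients are borrowed. Our energy function is a variant of the standard one for AG [HL17, AFGO20]. Bounding the separation of coupled trajectories by their accumulated dissipation is familiar from stochastic fluid dynamics [Mat99], and Theorem 3 ends with the argument of [HM11]. Non-uniqueness through a transversally unstable invariant subspace follows Coti Zelati and Hairer [CZH21]. The instabilities we use are random forms of classical vibrational effects and parametric resonance; the latter was studied for momentum under covariate shift in [BPH+22]. The main new device is a metric built from a moving average of the Hessians along the coupled trajectories.

## 2 Preliminaries

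### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathcal W_1$ for the 1-Wasserstein distance. Total variation distance takes values in $[0,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

Let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. Put $\kappa=L/\mu$ and let $x_*$ be the minimizer. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. The class $\mathcal S^\omega_{\mu,L}$ consists of those $f\in\mathcal S_{\mu,L}$ for which
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\omega(|x-x'|)$$
for all $x,x'$ outside a null set. A Lipschitz Hessian corresponds to $\omega(t)=Mt$. We allow $\omega(0)>0$, so $\omega\equiv L-\mu$ gives all of $\mathcal S_{\mu,L}$. Concavity implies, for every $\ell>0$,
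$$\omega(\ell)\min\{1,t/\ell\}\le\omega(t)\le\omega(\ell)\max\{1,t/\ell\}.\tag{1}$$

### 2.2 ASG method

For a stepsize $\alpha>0$ and momentum $\beta\in[0,1)$, the ASG iterations are
$$x_{k+1}=y_k-\alpha[\nabla f(y_k)+\varepsilon_{k+1}],\qquad y_k=(1+\beta)x_k-\beta x_{k-1}.$$
Here $\varepsilon_{k+1}=\varepsilon(y_k,\theta_{k+1})$, where $\varepsilon$ is measurable and the samples $\theta_k$ are i.i.d. and independent of the initial state. We always assume that, for some $\sigma>0$, $\sigma_1\ge0$ and all $y,y'$,

- **(H1)** $\mathbb E\,\varepsilon(y,\theta)=0$,
- **(H2)** $\mathbb E|\varepsilon(y,\theta)|^2\le\sigma^2$,
- **(H3)** $\mathbb E|\varepsilon(y,\theta)-\varepsilon(y',\theta)|^2\le\sigma_1^2|y-y'|^2$.

The noise is *additive* if it does not depend on $y$, in which case $\sigma_1=0$. Some results also use the usual light-tail condition of stochastic approximation [NJLS09]:

- **(H4)** $\mathbb E\exp(|\varepsilon(y,\theta)|^2/\sigma^2)\le e$.

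The state $\xi_k=(x_k,x_{k-1})$ is a Markov chain with kernel $\mathcal P$ and law $\nu_k$. We put $\xi_*=(x_*,x_*)$ and assume that $\nu_0$ has a finite second moment. Define
$$q=\frac{1-\beta}{1+\beta},\qquad m=\alpha\mu,\qquad p=\max\{q,\sqrt m\},\qquad \rho=\frac{qm}{p^2}=\min\Big\{q,\frac mq\Big\},$$
and
$$r=\frac{\alpha\sigma}{\sqrt{qm}},\qquad \ell=\frac{\alpha\sigma}{p\sqrt q},\qquad \Gamma=\frac{\alpha\,\omega(\ell)}{q\sqrt m},\qquad I_0=r+\frac{\mathbb E|\xi_0-\xi_*|^2}{r}.$$
The number $q$ is the friction, and $r$ bounds the order of the stationary fluctuations. The length $\ell\le r$ bounds the typical displacement over $1/q$ iterations.

## 3 Special case: Nesterov's parameters

We begin with the standard choice
$$\alpha=\frac1L,\qquad\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{2}$$
Then $q=p=\rho=\kappa^{-1/2}$, $\ r=\ell=\sigma/(\mu\kappa^{1/4})$ and $\Gamma=\omega(r)/\mu$.

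**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $f\in\mathcal S^\omega_{\mu,L}$, $\kappa\ge4$ and $\eta\in(0,1)$. Assume (H1)–(H4) and*
$$\omega\Big(\frac{\sigma}{\mu\kappa^{1/4}}\Big)\le c\eta^2\mu,\qquad \sigma_1^2\le c\eta^3\sqrt\kappa\,\mu^2.$$
*Then ASG with parameters (2) has a unique stationary distribution $\pi$, and for all $k\geq 0$,*
$$\mathcal W_1(\nu_k,\pi)\le\frac{C\kappa^{3/2}}{\eta}\,I_0\,\exp\Big(-\frac{(1-\eta)k}{\sqrt\kappa}\Big).$$

For $f(x)=\mu x^2/2$, the iteration matrix has spectral radius $1-1/\sqrt\kappa$. Hence $1-\eta$ cannot be replaced by a constant larger than $1$. For an $M$-Lipschitz Hessian, the first condition reads
$$\sigma\le c\eta^2\kappa^{1/4}\mu^2/M.$$

## 4 Strongly convex smooth optimization with general parameters

### 4.1 Linear convergence of ASG

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $f\in\mathcal S^\omega_{\mu,L}$, $\alpha\le1/L$ and $\beta\in[1/3,1)$. Assume (H1)–(H4) and*
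$$\Gamma\le c,\qquad \alpha\sigma_1^2\le cq\mu.\tag{3}$$
*Then ASG has a unique stationary distribution $\pi$, and for all $k\geq 0$,*
$$\mathcal W_1(\nu_k,\pi)\le Cp^{-3}I_0\,e^{-c\rho k}.$$

When $q\gg\sqrt m$, we have $\ell\ll r$. For a Lipschitz Hessian, (3) then allows $Mr\asymp\mu q^2/m\gg\mu$. The objective can therefore be far from quadratic on the scale $r$.

Light tails can be traded for a density.

**Theorem 3.** *There are absolute constants $c,C,C_0$ with the following property. Make the assumptions of Theorem 2 except (H4). Let $\delta>0$ be such that*
$$\|\mathcal P^2(\xi,\cdot)-\mathcal P^2(\xi',\cdot)\|_{TV}\le\tfrac12$$
*whenever $|\xi-\xi'|\le\delta$ and both points are within $C_0r$ of $\xi_*$. Then ASG has a unique stationary distribution $\pi$, and*
$$\mathcal W_1(\nu_k,\pi)\le Cp^{-2}I_0\exp\Big(-\frac{c\rho k}{\log(2+r/(p\delta))}\Big).$$

Such a $\delta$ exists if $x_{k+1}$ given $\xi_k$ has a jointly continuous density, as assumed in [CGZ19]. Indeed, $\mathcal P^2$ then has a continuous density, so it is continuous in total variation by Scheffé's lemma.

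For additive noise with any density, choose $\delta_0>0$ so that translations of length at most $\delta_0$ change the noise law by at most $1/4$ in total variation. Coupling two successive steps shows that $\delta=\alpha\delta_0/3$ works. With parameters (2), the relaxation time is then $O(\sqrt\kappa\log(2+\kappa\sigma/\delta_0))$.

### 4.2 Loss of uniqueness above the threshold

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose that*
$$Cp^2\le\alpha L\le2,\qquad q\ge m,\qquad\Gamma\ge C.$$
*Then there are a $C^\infty$ function $f\in\mathcal S^\omega_{\mu,L}$ in dimension at most three, and additive Gaussian noise of rank one satisfying (H1)–(H4), for which ASG has at least two stationary distributions.*

Parameters excluded by the first two conditions have rate $O(1/\kappa)$ already on quadratics (see Appendix D). For (2) and large $\kappa$, the theorem applies as soon as $\omega(\sigma/(\mu\kappa^{1/4}))\ge C\mu$. This matches Theorem 1.

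## 5 The optimal rate at a given noise level

Fix $\mu,L,\omega,\sigma$. Let $\lambda(\alpha,\beta)$ be the supremum of all $\lambda>0$ with the following property. In every dimension, for every $f\in\mathcal S^\omega_{\mu,L}$ and every additive noise satisfying (H1)–(H4), ASG has a unique stationary distribution $\pi$, and $\mathcal W_1(\nu_k,\pi)=O(e^{-\lambda k})$ from every initial point. Set $\lambda(\alpha,\beta)=0$ if there is no such $\lambda$.

Let $\tau$ solve
$$\tau=\sqrt\kappa\left(1+\frac1\mu\,\omega\Big(\frac{\sigma\sqrt\kappa}{\mu\,\tau^{3/2}}\Big)\right).\tag{4}$$
The solution exists and is unique, because the right side is positive, continuous and nonincreasing in $\tau$.

**Theorem 5.** *For $\kappa\ge32$,*
$$\sup_{\alpha>0,\ 0\le\beta<1}\lambda(\alpha,\beta)\asymp\frac1{\min\{\kappa,\tau\}}.$$
*For a suitable absolute constant $A$, this order is attained by $\alpha=1/L$ with $q=A\tau/\kappa$ if $A\tau/\kappa\le1/2$, and by $\alpha=1/L$ with $\beta=0$ otherwise.*

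For an $M$-Lipschitz Hessian, $\tau\asymp\sqrt\kappa+(\kappa M\sigma/\mu^2)^{2/5}$. There are three regimes.

| Noise level $M\sigma/\mu^2$ | Order of the optimal relaxation time |
|---|---|
| below $\kappa^{1/4}$ | $\sqrt\kappa$ |
| between $\kappa^{1/4}$ and $\kappa^{3/2}$ | $(\kappa M\sigma/\mu^2)^{2/5}$ |
| above $\kappa^{3/2}$ | $\kappa$ |

## 6 Conclusion

For additive noise, and for parameters that can accelerate on quadratics, the number $\Gamma$ decides the worst-case behavior of ASG. Small $\Gamma$ gives linear convergence at rate of order $\rho$, and large $\Gamma$ permits several stationary distributions. Optimizing the parameters gives the best rate at each noise level.

Two questions remain open. Our counterexamples use degenerate noise, so the threshold could be larger for isotropic Gaussian noise. We also do not know whether the logarithm in Theorem 3 is necessary.

## References

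- [AFGO20] N. S. Aybat, A. Fallah, M. Gürbüzbalaban, A. Ozdaglar. Robust accelerated gradient methods for smooth strongly convex functions. *SIAM J. Optim.*, 2020.
- [BPH+22] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, M. White. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992.
- [CGZ19] B. Can, M. Gürbüzbalaban, L. Zhu. Accelerated linear convergence of stochastic momentum methods in Wasserstein distances. arXiv:1901.07445.
- [CLW23] Y. Cao, J. Lu, L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 2023.
- [CZH21] M. Coti Zelati, M. Hairer. A noise-induced transition in the Lorenz system. *Comm. Math. Phys.*, 2021.
- [DDB20] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
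- [HL17] B. Hu, L. Lessard. Dissipativity theory for Nesterov's accelerated method. *ICML*, 2017.
- [HM11] M. Hairer, J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- [LPW24] B. Leimkuhler, D. Paulin, P. A. Whalley. Contraction and convergence rates for discretized kinetic Langevin dynamics. *SIAM J. Numer. Anal.*, 2024.
- [Lu26] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
- [Mat99] J. C. Mattingly. Ergodicity of 2D Navier–Stokes equations with random forcing and large viscosity. *Comm. Math. Phys.*, 1999.
- [Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- [NJLS09] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
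- [Sha26] A. Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575.
- [Wu26] W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303.

## A Energy and Coupling Estimates

In Appendices A–C we multiply $f,\varepsilon,\omega,\sigma,\sigma_1$ by $\alpha$, so that the stepsize is $1$. The numbers $q,m,p,\rho,r,\ell,\Gamma$ are unchanged. We also take $x_*=0$ and $f(0)=0$. Until Appendix C.2, $f\in\mathcal S^\omega_{m,1}$ and $q\le1/2$. We write $\mathbb E_k$ for conditional expectation given the history up to time $k$.

### A.1 One trajectory

For a state $\xi=(x,x^-)$, define
$$b=\beta(x-x^-),\qquad y=x+b,\qquad s=qy+b=x-(1-q)x^-,$$
$$N(\xi)=\tfrac12|s|^2+\tfrac12(p^2-m)|x|^2,\qquad V(\xi)=f(x)+N(\xi),$$
$$D(\xi)=q\big(f(x)+m|y|^2+|\nabla f(y)|^2+|b|^2\big).$$
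Directly from these definitions,
$$N+\tfrac m2|x|^2\ge cp^2|\xi|^2,\quad N\le2(p^2|y|^2+|b|^2),\quad cp^2|\xi|^2\le V\le C|\xi|^2,\quad \rho V\le2D.\tag{5}$$

Let $\xi[g]=(y-g,x)$ be the state after a step with gradient $g$. Its $s$-coordinate is $qy+(1-q)b-g$. If $|y-g|\le|y|$, then
$$N(\xi[g])\le N'(\xi)-\langle g,qy+(1-q)b\rangle+\tfrac12|g|^2,\tag{6}$$
where $N'=\frac12|s-qb|^2+\frac12(p^2-m)|y|^2$. With $m_0=\min\{q^2,m\}$, expansion gives
$$N'-N=-m_0\langle y,b\rangle-(q-m_0/2)|b|^2\le\tfrac25qm|y|^2-\tfrac18q|b|^2.\tag{7}$$
The inequality uses $m_0\le q/2$, $m_0\le q\sqrt m$ and $\sqrt m|y||b|\le\frac25m|y|^2+\frac58|b|^2$.

Put $\rho_0=q$ if $q^2=m$, and $\rho_0=\rho/40$ otherwise. Write $V_k=V(\xi_k)$, $D_k=D(\xi_k)$ and
$$S_n=\sum_{k<n}\big(D_k+|\varepsilon_{k+1}|^2\big).$$

**Lemma 6.** *The noiseless step $\bar\xi=\xi[\nabla f(y)]$ satisfies $V(\bar\xi)\le(1-\rho_0)V(\xi)$. From a deterministic initial state,*
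$$\mathbb E_kV_{k+1}\le(1-\rho_0)V_k+\tfrac32\sigma^2,\qquad \mathbb ES_n\le C(V_0+n\sigma^2).\tag{8}$$
*Under (H4), also $\mathbb Ee^{tS_n}\le e^{Ct(V_0+n\sigma^2)}$ for $0\le t\le c\rho/\sigma^2$.*

*Proof.* Let $g=\nabla f(y)$. Strong convexity and smoothness give $|y-g|\le|y|$ and
$$\mathcal B:=\langle g,y\rangle-f(y)\ge\tfrac12\max\{m|y|^2,|g|^2\}.$$
Combine (6) with $f(y-g)\le f(y)-\frac12|g|^2$ and $f(y)-\langle g,b\rangle\le f(x)$. This yields
$$V(\bar\xi)\le(1-q)f(x)-q\mathcal B+N'.$$
By (7) and (5), the right side is at most $V-D/20\le(1-\rho/40)V$. If $q^2=m$, convexity of the square also gives
$$N'=\tfrac12|(1-q)s+q^2y|^2\le(1-q)N+\tfrac12q^3|y|^2,$$
so $V(\bar\xi)\le(1-q)V$.

The function $V$ is nonnegative and has a $3$-Lipschitz gradient in its first argument. Let $w_k$ be that gradient at $\bar\xi_k$. Then $|w_k|^2\le6V(\bar\xi_k)\le6V_k$, and
$$V_{k+1}\le V_k-D_k/20-\langle w_k,\varepsilon_{k+1}\rangle+\tfrac32|\varepsilon_{k+1}|^2.$$
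The same inequality holds with $(1-\rho_0)V_k$ in place of $V_k-D_k/20$. Taking expectations and summing proves (8).

Under (H4), we have the standard sub-Gaussian bounds $\mathbb Ee^{\langle w,\varepsilon\rangle}\le e^{C\sigma^2|w|^2}$ for all $w$, and $\mathbb Ee^{t|\varepsilon|^2}\le e^{t\sigma^2}$ for $0\le t\le\sigma^{-2}$. For $t\le1/(4\sigma^2)$, Cauchy–Schwarz therefore gives
$$\mathbb E_k\exp\Big(tV_{k+1}+\frac t{40}(D_k+|\varepsilon_{k+1}|^2)\Big)\le\exp\Big(tV_k-\frac t{40}D_k+Ct^2\sigma^2V_k+2t\sigma^2\Big).$$
If $t\le c\rho/\sigma^2$, then (5) bounds the right side by $\exp(tV_k+2t\sigma^2)$. Iteration proves the last claim. ∎

The chain is Feller by (H3). Thus (8) and the Krylov–Bogoliubov argument give a stationary distribution. The drift bound in (8) also implies that every stationary distribution satisfies $\int V\,d\pi\le C\sigma^2/\rho$.

### A.2 Two trajectories

Run $\xi_k$ and $\xi'_k$ from deterministic states with the same samples. Primes now refer to the second trajectory, except in $N'$. Hats denote differences, as in $\hat\xi_k=\xi_k-\xi_k'$. Set
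$$U_k=\frac{\rho(V_k+V_k')}{\sigma^2},\qquad Z_n=n+\frac{V_0+V_0'+S_n+S_n'}{\sigma^2}.$$
By (5), $|\hat\xi_k|^2\le Cr^2U_k$. Lemma 6 and Cauchy–Schwarz give
$$\mathbb E[\rho Z_n]\le C(\rho n+U_0),\qquad \mathbb Ee^{\gamma\rho Z_n}\le e^{C\gamma(\rho n+U_0)}\quad(0\le\gamma\le c).\tag{9}$$
Only the second bound needs (H4).

Each convergence proof will establish an estimate of the form
$$\mathbb E\big[|\hat\xi_n|^2e^{-\gamma\rho Z_n}\big]\le A^2e^{-2\lambda n}|\hat\xi_0|^2\quad\text{for all }n,\ \xi_0,\ \xi_0'.\tag{10}$$
It remains true if $\gamma$ is increased or $\lambda$ is decreased.

**Lemma 7.** *There are absolute constants $c_1,C_1$ with the following property. Assume (H4), and suppose that (10) holds with $A\ge1$, $\lambda\le\rho_0$, $0<\gamma\le c_1$ and $\lambda':=\lambda-C_1\gamma\rho>0$. Then the stationary distribution is unique and*
$$\mathcal W_1(\nu_n,\pi)\le CAp^{-2}I_0e^{-\lambda'n}.$$

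*Proof.* By Cauchy–Schwarz, (9) and (10),
$$\mathbb E|\hat\xi_n|\le A|\hat\xi_0|e^{C\gamma U_0}e^{-\lambda'n}.\tag{11}$$
Let $T=\inf\{k:U_k\le1/\gamma\}$. For $k<T$, (8) gives
$$\mathbb E_k(1+U_{k+1})\le(1-\rho_0)(1+U_k)+4\rho\le(1-\rho_0+4\gamma\rho)(1+U_k).$$
Hence, for $C_1\ge4$, the process $e^{\lambda'(k\wedge T)}(1+U_{k\wedge T})$ is a supermartingale.

On $\{T\le n\}$, apply (11) from time $T$ using the strong Markov property. On $\{T>n\}$, use $|\hat\xi_n|\le Cr(1+U_n)$. Together these give
$$\mathbb E|\hat\xi_n|\le CAr\,\mathbb E\big[(1+U_{n\wedge T})e^{-\lambda'(n-n\wedge T)}\big]\le CAr(1+U_0)e^{-\lambda'n}.$$
Integrate over $\xi_0\sim\nu_0$ and $\xi_0'\sim\pi$, where $\pi$ is any stationary distribution. Since $\rho/\sigma^2=1/(p^2r^2)$, we obtain the stated bound. It holds for every stationary $\pi$, which proves uniqueness. ∎

It suffices to prove (10) for smooth $f$. Indeed, mollification preserves $\mathcal S^\omega_{m,1}$. As the mollification vanishes, the minimizers converge, the functions and gradients converge locally uniformly, and finitely many iterates converge in $L^2$ by (H3). Fatou's lemma then passes (10) to the limit.

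For smooth $f$, define
$$G_k=\int_0^1\nabla^2f(y_k'+t\hat y_k)\,dt.$$
Then $mI\preceq G_k\preceq I$, and
$$\hat\xi_{k+1}=\hat\xi_k[G_k\hat y_k]-(\hat\varepsilon_{k+1},0),\qquad\mathbb E_k\hat\varepsilon_{k+1}=0,\qquad\mathbb E_k|\hat\varepsilon_{k+1}|^2\le\sigma_1^2|\hat y_k|^2.\tag{12}$$

## B Proofs of Results in Section 3

*Proof of Theorem 1.* Here $m=q^2$. Let $H=\nabla^2f(0)$ and
$$Q^\circ(\xi)=|s|^2+\frac{x^T(H-q^2I)x}{1-q^2}.$$
We claim that
$$Q^\circ(\xi[Hy])\le(1-q)^2Q^\circ(\xi).\tag{13}$$
After diagonalizing, we may take $H=h\in[q^2,1]$ to be scalar. Put $\tilde h=h-q^2$. The new coordinates are $s^+=(1-q)s-\tilde hy$ and $x^+=(1-h)y$. We have $\tilde h+(1-h)^2/(1-q^2)\le1-q^2$ and $x=(1+q)y-s$. Therefore
$$Q^\circ(\xi[hy])\le(1-q)^2s^2+\tilde h\big[(1-q^2)y^2-2(1-q)sy\big]=(1-q)^2s^2+\tilde h\beta(x^2-s^2).$$
Since $\beta=(1-q)^2/(1-q^2)$, this proves (13).

For $\delta\in(0,1]$, define a Hilbert norm by $\|\xi\|_\delta^2=Q^\circ(\xi)+\delta^2q^2|x|^2$. It satisfies $c\delta q|\xi|\le\|\xi\|_\delta\le C|\xi|$. Also $|x^+|\le(1-q^2)|y|=(1-q)|x+s|$. By (13) and the triangle inequality,
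$$\|\xi[Hy]\|_\delta\le(1-q)(\|\xi\|_\delta+\delta q|s|)\le(1-q)(1+\delta q)\|\xi\|_\delta.$$
It follows from (12) that
$$\mathbb E_k\|\hat\xi_{k+1}\|_\delta^2\le\exp\Big(-2q+2\delta q+\frac{C\|G_k-H\|}{\delta q}+\frac{C\sigma_1^2}{\delta^2q^2}\Big)\|\hat\xi_k\|_\delta^2.\tag{14}$$

By (1),
$$\|G_k-H\|\le\omega(\ell)\big(1+(|y_k|^2+|y_k'|^2)/\ell^2\big).$$
Since $\ell^2=\sigma^2/q^3$ and $D_k\ge q^3|y_k|^2$, we get $\sum_{k<n}\|G_k-H\|\le\omega(\ell)Z_n$.

Suppose that $\omega(\ell)\le\delta^2q^2$ and $\sigma_1^2\le\delta^3q^3$. Dividing $\|\hat\xi_n\|_\delta^2$ by the product of the factors in (14) gives a supermartingale. That product is at most $\exp(-2qn+C\delta qZ_n)$. Thus (10) holds with
$$A=C/(\delta q),\qquad\lambda=q,\qquad\gamma=C\delta.$$
Take $\delta$ to be a small absolute multiple of $\eta$. The two conditions just imposed then follow from the hypotheses, and Lemma 7 applies with $\lambda'\ge(1-\eta)q$. ∎

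## C Proofs of Results in Section 4

### C.1 Proofs of Results in Section 4.1

**Lemma 8.** *Assume (H1)–(H3) and $\sigma_1^2\le cqm$. Then (10) holds with $A=C/p$, $\lambda=c\rho$ and $\gamma=C\Gamma^2$.*

*Proof.* Define the moving average and its error by
$$H_0=G_0,\qquad H_{k+1}=(1-q)H_k+qG_k,\qquad E_k=G_k-H_k.$$
Then $mI\preceq H_k\preceq I$, and $H_{k+1}$ is known at time $k$. Put
$$Q_k=\tfrac12\hat x_k^TH_k\hat x_k+N(\hat\xi_k).$$
By (5), $cp^2|\hat\xi_k|^2\le Q_k\le C|\hat\xi_k|^2$.

*Step 1: one iteration.* Drop the hats and the index $k$. Write $g=Gy$ and $H^+=H_{k+1}$. Since $H^+y=g-(1-q)Ey$ and $H^+\preceq I$,
$$\tfrac12(y-g)^TH^+(y-g)\le\tfrac12y^TH^+y-\tfrac12|g|^2+(1-q)\langle Ey,g\rangle.$$
Let $\bar Q$ be the value of $Q_{k+1}$ when the noise difference is zero. Add (6), and use $\frac12y^THy-\langle Hy,b\rangle\le\frac12x^THx$. We obtain
$$\bar Q\le\tfrac{1-q}2x^THx-\tfrac q2y^TGy+N'+(1-q)\langle Ey,g-b\rangle.$$
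By (7),
$$\bar Q\le Q-q\big(\tfrac12x^THx+\tfrac1{10}y^TGy+\tfrac18|b|^2\big)+\|E\|\,|y|\,(|g|+|b|).$$
Because $|g|^2\le y^TGy$, Young's inequality bounds the last term by half of the subtracted term plus $C\|E\|^2|y|^2/q$. By (5), the remaining half is at least $c\rho Q$.

By (12), the noise adds at most $\frac32\sigma_1^2|y|^2\le C\sigma_1^2Q/p^2$ in conditional expectation. Our hypothesis makes this a small multiple of $\rho Q$. Hence
$$\mathbb E_kQ_{k+1}\le\exp\Big(-c\rho+\frac{C\|E_k\|^2}{qp^2}\Big)Q_k.\tag{15}$$

*Step 2: the accumulated error.* Let $w_i=q(1-q)^{i-1}$ for $i\ge1$. Then $H_k=\sum_iw_iG_{(k-i)_+}$, and
$$\sum_iw_i=1,\qquad\sum_iiw_i=1/q,\qquad\sum_ii^2w_i\le2/q^2.$$
By (1),
$$\|G_k-G_j\|^2\le\omega(\ell)^2\Big(1+\frac{|y_k-y_j|^2+|y_k'-y_j'|^2}{\ell^2}\Big).\tag{16}$$
We claim that
$$\Sigma_n:=\sum_iw_i\sum_{k<n}|y_k-y_{(k-i)_+}|^2\le\frac{C(S_n+V_0)}{qp^2}.\tag{17}$$

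If $p=q$, use the identity $y_{j+1}-y_j=\beta b_j-(1+\beta)(\nabla f(y_j)+\varepsilon_{j+1})$. With Cauchy–Schwarz, it gives
$$\Sigma_n\le\sum_ii^2w_i\sum_{j<n}|y_{j+1}-y_j|^2\le CS_n/q^3.$$
If $p^2=m$, use instead
$$\Sigma_n\le4\sum_{k<n}|y_k|^2+\frac2q|y_0|^2\le\frac{C(S_n+V_0)}{qm}.$$
This proves (17), and the same bound holds for the second trajectory.

Recall that $\ell^2=\sigma^2/(qp^2)$ and $\omega(\ell)^2=\Gamma^2q^2m$. Jensen's inequality, (16) and (17) now give
$$\frac1{qp^2}\sum_{k<n}\|E_k\|^2\le\frac{C\omega(\ell)^2}{qp^2}Z_n=C\Gamma^2\rho Z_n.$$
Dividing $Q_n$ by the product of the factors in (15) gives a supermartingale, and (10) follows. ∎

*Proof of Theorem 2.* Combine Lemmas 7 and 8. If the constant in (3) is small enough, then $\lambda'\ge\lambda/2$. ∎

*Proof of Theorem 3.* Let $W=\rho_0V/\sigma^2$. By (8), $\mathcal P^jW\le(1-\rho_0)^jW+3/2$. Take
$$n=\big\lceil C\rho^{-1}\log(2+r/(p\delta))\big\rceil$$
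with $C$ large. Consider initial states with $W(\xi)+W(\xi')\le10$, so that $U_0\le C$ and $|\hat\xi_0|\le Cr$.

Use the constants of Lemma 8. Markov's inequality, applied to (9), (10) and (8) respectively, gives
$$\mathbb P(\gamma\rho Z_n>\lambda n)\le C\gamma\le\tfrac18,$$
$$\mathbb P(|\hat\xi_n|>\delta,\ \gamma\rho Z_n\le\lambda n)\le\frac{Cr^2}{p^2\delta^2}e^{-\lambda n}\le\tfrac18,$$
$$\mathbb P(\max\{|\xi_n|,|\xi_n'|\}>C_0r)\le C/C_0^2\le\tfrac14.$$
The hypothesis on $\mathcal P^2$ therefore applies at time $n$ with probability at least $1/2$. With $\mathcal K=\mathcal P^{n+2}$, we get $\|\mathcal K(\xi,\cdot)-\mathcal K(\xi',\cdot)\|_{TV}\le3/4$.

Following [HM11], define $d_W(\nu,\nu')=\int(12+W)\,d|\nu-\nu'|$. We have $\mathcal KW\le W/4+3/2$. For arbitrary $\xi\ne\xi'$, put $v=W(\xi)+W(\xi')$. Then
$$d_W(\mathcal K(\xi,\cdot),\mathcal K(\xi',\cdot))\le\begin{cases}21+v/4,&v\le10,\\27+v/4,&v>10.\end{cases}$$
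In both cases this is at most $\frac78(24+v)$. Integrating over a coupling of the positive and negative parts of $\nu-\nu'$ shows that $\mathcal K$ contracts $d_W$ by $7/8$.

In the same way, each $\mathcal P^j$ expands $d_W$ by at most $9/8$. Finally,
$$\mathcal W_1(\nu,\nu')\le\int|\xi|\,d|\nu-\nu'|\le Cr\,d_W(\nu,\nu'),\qquad r\,d_W(\nu_0,\pi)\le Cp^{-2}I_0.$$
The stated bound and uniqueness follow. ∎

### C.2 Proofs of Results in Section 4.2

By increasing the constant in Theorem 4, we may assume that $p$ is below any given absolute constant. By (1), it then suffices to construct examples satisfying
$$mI\preceq\nabla^2f\preceq Cp^2I,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le Cq\sqrt m\,\min\{1,|x-x'|/\ell\}.\tag{18}$$
In particular, we may assume $\nabla^2f\preceq I/2$ and $q\le1/2$.

Write $x=(u,z)$ with $u\in\mathbb R$. Our functions will be even in $z$, with $f(u,0)=h_uu^2/2$. The noise is $\varepsilon_k=(-\sigma\mathsf g_k/2,\,0)$, where the $\mathsf g_k$ are independent standard Gaussians. It satisfies (H4) because $\mathbb Ee^{\mathsf g^2/4}=\sqrt2$. For a sequence $w$, write $y^w_k=(1+\beta)w_k-\beta w_{k-1}$.

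The subspace $z_k=z_{k-1}=0$ is invariant and carries a Gaussian stationary distribution $\pi_0$. Since $f$ is even in $z$,
$$\nabla_zf(u,z)=B(u,z)z,\qquad B(u,z)=\int_0^1\nabla_z^2f(u,tz)\,dt.$$
Thus $\zeta_k=(z_k,z_{k-1})$ obeys $\zeta_{k+1}=\mathsf A(y_k)\zeta_k$, where
$$\mathsf A=\begin{pmatrix}(1+\beta)(I-B)&-\beta(I-B)\\I&0\end{pmatrix}.$$
These matrices are continuous in $y$, and they and their inverses are bounded.

In the *linearized chain*, $u$ follows ASG for $h_uu^2/2$, and $\zeta_{k+1}=\mathsf A(y_k^u,0)\zeta_k$. We regard it as a Markov chain in $(u_k,u_{k-1},\zeta_k/|\zeta_k|)$. The next criterion uses the classical Furstenberg–Khasminskii representation of a growth rate as a stationary average.

**Lemma 9.** *Let $\mathcal C\ne\{0\}$ be a closed cone preserved by every $\mathsf A(y)$. Suppose that every stationary law of the linearized chain with direction in $\mathcal C$ satisfies*
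$$\Lambda:=\mathbb E\log(|\zeta_{k+1}|/|\zeta_k|)>0.$$
*Then ASG has a stationary distribution other than $\pi_0$.*

*Proof.* Start ASG with $0\ne\zeta_0\in\mathcal C$. Adjoin a unit vector $e_k\in\mathcal C$ with
$$e_0=\zeta_0/|\zeta_0|,\qquad e_{k+1}=\mathsf A(y_k)e_k/|\mathsf A(y_k)e_k|.$$
The pair $(\xi_k,e_k)$ is a Feller chain on the product of $\mathbb R^{2d}$ and a compact set. By (8), a subsequence of the Cesàro averages of its laws converges to a stationary law.

If $\pi_0$ were the only stationary distribution of ASG, this limit would have marginal $\pi_0$. It would therefore be stationary for the linearized chain. The function $\log|\mathsf A(y)e|$ is bounded and continuous, so along the subsequence
$$n^{-1}\,\mathbb E\log(|\zeta_n|/|\zeta_0|)\to\Lambda>0.$$
This contradicts $\sup_n\mathbb E|\zeta_n|^2<\infty$, which follows from (8). ∎

By stationarity, $\Lambda$ is unchanged if $|\zeta|$ is replaced by a continuous function that is positively homogeneous of degree one and positive on $\mathcal C\setminus\{0\}$.

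We treat two cases, separated by a large absolute constant $R$ that is fixed in the first.

*Proof of Theorem 4 when $q\ge R\sqrt m$.*

*Step 1: the objective.* Here $p=q$ and $z=(z_1,z_2)$. Fix a smooth, odd, compactly supported $\psi$ that equals the identity near $0$. Fix a smooth even $\Psi$ that vanishes near $0$, with $\Psi''$ compactly supported and $\Psi''\ge|\psi''|$. Put
$$F(u,z_1,z_2)=\sin u\;\psi(z_1)\sin z_2+\Psi(z_1).$$
Then $F$ is even in $z$, $\partial_{z_1}^2F\ge0$, and the second and third derivatives of $F$ are bounded. Let $C_F=\sup\|\nabla^2F\|$.

For an absolute constant $K\ge2$ and a length $l$ to be chosen, set
$$h_u=K^2q^2,\qquad h=(K^2+K)q^2,\qquad a=\frac{Kq\sqrt m}{2C_F},$$
$$f=\tfrac12h_uu^2+mz_1^2+\tfrac12hz_2^2+al^2F(u/l,z_1/l,z_2/l).$$
Split a vector $v$ into its $z_1$-component $v_1$ and the rest $v'$. Then
$$v^T\nabla^2f\,v\ge2mv_1^2-2aC_F|v_1||v'|+(h_u-aC_F)|v'|^2\ge mv_1^2+\tfrac12h_u|v'|^2\ge m|v|^2.$$
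So (18) holds provided $l\ge c\ell$. Moreover,
$$B(y_k^u,0)=\begin{pmatrix}2m&a\chi_k\\a\chi_k&h\end{pmatrix},\qquad\chi_k=\sin(y_k^u/l).$$

*Step 2: the response of $z_2$.* For a stationary square-integrable sequence $g$, let $w$ be the stationary solution of $w_{k+1}=(1-h)y_k^w+g_k$. Put $(\mathcal Tg)_k=y_k^w$.

Apply (5) and Lemma 6 to the quadratic $hx^2/2$, with $h$ in place of $m$. They bound the impulse response of $\mathcal T$ at lag $j$ by $Ch^{-1/2}e^{-cqj}$. Hence
$$\|\mathcal Tg\|_{L^2}\le\frac{C_2}{Kq^2}\|g\|_{L^2},\tag{19}$$
where $C_2$ does not depend on $K$.

Let $\varsigma$ be the stationary standard deviation of $y_k^u$, and put $\bar u_k=y_k^u/\varsigma$. Rescale $u$ by $2q^{3/2}/\sigma$, drive $w$ by $g=q^2y^u$, and use the coordinates
$$\big(u_k,\ (u_k-u_{k-1})/q,\ w_k,\ (w_k-w_{k-1})/q\big).$$
For fixed $K$, the iteration matrix is $I+q\mathcal A+O(q^2)$ and the noise covariance is $q\,\mathrm{diag}(0,1,0,0)+O(q^2)$. Here $\mathcal A$ is the Hurwitz drift matrix of the system
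$$\ddot u+2\dot u+K^2u=\text{white noise},\qquad\ddot w+2\dot w+(K^2+K)w=u.$$
Dividing the discrete Lyapunov equation by $q$ shows that the stationary covariance converges to that of this system as $q\to0$.

Let $P_0,P_1,P_2$ be the limiting values of $\mathbb E[uw]$, $\mathbb E[\dot uw]$, $\mathbb E[\dot u\dot w]$, each divided by $\mathbb Eu^2$. Stationarity gives $\mathbb E[u\dot w]=-\mathbb E[\dot uw]$, $\mathbb E[u\dot u]=0$ and
$$P_2-2P_1=K^2P_0,\qquad P_2+2P_1+1=(K^2+K)P_0,\qquad4P_2=-KP_1.$$
Thus $P_0=(8+K)/(8K+17K^2)\ge1/(17K)$. For small $q$, in the original scale,
$$\mathbb E[\bar u_k(\mathcal T\bar u)_k]\ge\frac1{20Kq^2},\qquad\varsigma\ge c_K\sigma q^{-3/2}=c_K\ell.$$

Take $l=\varsigma/t$, so that $\chi_k=\sin(t\bar u_k)$. Since $\bar u_k$ is standard Gaussian, $\|\chi\|_{L^2}\le t$ and $\|\chi-t\bar u\|_{L^2}\le t^3$. Choose $t^2=1/(80C_2)$. By (19),
$$a^2\,\mathbb E[\chi_k(\mathcal T\chi)_k]\ge\frac{a^2}{Kq^2}\Big(\frac{t^2}{20}-2C_2t^4\Big)=\frac{Kt^2m}{160C_F^2}\ge3m,\tag{20}$$
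once $K$ is fixed large enough. Now $l\ge c\ell$, so (18) holds.

*Step 3: an invariant cone.* Let $\epsilon=\sqrt m/q\le1/R$ and $v_{i,k}=z_{i,k}-z_{i,k-1}$. Use the linear coordinates
$$X_k=z_{1,k}+\frac{\beta}{1-\beta}v_{1,k},\qquad Y_k=(v_{1,k}/q,\ z_{2,k},\ v_{2,k}/q).$$
If $B$ equals $B_0=\mathrm{diag}(0,h)$, then $X$ is constant and $Y$ contracts by $1-cq$ in a norm $\|\cdot\|$ uniformly equivalent to the Euclidean norm. For its square, take $(v_1/q)^2$ plus $q^{-2}$ times the energy of Lemma 6 for $hz_2^2/2$.

Everywhere, $\|B-B_0\|\le C\epsilon q^2$. This difference changes the next values of $X$ and $Y$ by $O(\epsilon q)(|X|+\|Y\|)$. If $\|Y\|\le C_3\epsilon X$ and $C_3\epsilon\le1$, it follows that
$$\|Y^+\|\le\big((1-cq)C_3+Cq\big)\epsilon X,\qquad X^+\ge(1-C\epsilon q)X.$$
So the cone $\mathcal C=\{\|Y\|\le C_3\epsilon X\}$ is invariant if first $C_3$ and then $R$ are large.

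*Step 4: the growth rate.* Take a two-sided stationary version of the linearized chain in $\mathcal C$. We have $y_k^{z_1}/X_k=1+O(\epsilon)$ and $y_k^{z_2}/X_k=O(\epsilon)$. Hence
$$(1-\beta)\Big(\frac{X_{k+1}}{X_k}-1\Big)=-2m(1+O(\epsilon))-a\chi_k\frac{y_k^{z_2}}{X_k}.\tag{21}$$
In particular, $X_{k+1}/X_k=1+O(q\epsilon^2)$.

The vector $(z_{2,k},v_{2,k}/q)/X_k$ therefore obeys the recursion of Step 2 with input $g=-a\chi$, up to an error $O(q\epsilon^2)$ per step. That recursion contracts by $1-cq$, so
$$y_k^{z_2}/X_k=-a(\mathcal T\chi)_k+O(\epsilon^2).$$
Insert this in (21), and compute $\Lambda=\mathbb E\log(X_{k+1}/X_k)$. By (20),
$$(1-\beta)\Lambda=-2m+a^2\mathbb E[\chi_k(\mathcal T\chi)_k]+O(\epsilon m)\ge m-C\epsilon m.$$
This is positive for large $R$, and Lemma 9 applies. ∎

*Proof of Theorem 4 when $m\le q\le R\sqrt m$.*

*Step 1: the objective.* Here $z$ is scalar, and $u$ will oscillate at twice the frequency of $z$. For a small angle $\phi\ge q$, put
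$$h(\phi)=q^2+(1-q^2)\sin^2\phi,\qquad\varrho(\phi)=(1-q)\cos\phi\;e^{i\phi}.$$
AG with curvature $h(\phi)$ has characteristic roots $\varrho=\varrho(\phi)$ and $\bar\varrho$. If $w_{k+1}=(1-h(\phi))y_k^w+g_k$, then the amplitude $\mathsf w_k=w_k-\bar\varrho w_{k-1}$ satisfies
$$\mathsf w_{k+1}=\varrho\,\mathsf w_k+g_k,\qquad y_k^w=\phi^{-1}\operatorname{Im}\mathsf w_k+O(|\mathsf w_k|).\tag{22}$$
The second relation follows from $w_{k-1}=\operatorname{Im}\mathsf w_k/\operatorname{Im}\varrho$ and $w_k-w_{k-1}=O(|\mathsf w_k|)$.

We will choose a large absolute constant $J$, and then a large absolute constant $K$. Assume $p\le K^{-2}$, and set
$$\phi=Kp,\qquad\vartheta=1-|\varrho(2\phi)|,\qquad a=4J\sqrt K\phi\vartheta,\qquad l=\frac{\sqrt K\sigma}{4\phi\sqrt\vartheta},$$
$$f(u,z)=\tfrac12h(2\phi)u^2+\tfrac12h(\phi)z^2+al^2\sin(u/l)\big(\cos(z/l)-1\big).$$
We have $\phi\le1/K$ and $q\le\vartheta\le q+2\phi^2\le3\phi/K$. Thus $a\le12J\phi^2/\sqrt K$. For large $K$, the Hessian eigenvalues lie in $[\phi^2/4,6\phi^2]$.

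Also $p^2\le R^2m\le R^2q$. Once $J$ and $K$ are fixed, this gives $\vartheta\le Cq$, $a\le Cq\sqrt m$ and $l\ge c\ell$. Hence (18) holds.

*Step 2: amplitude equations.* Take $\mathcal C=\mathbb R^2$ and any stationary law of the linearized chain. Define
$$\mathsf U_k=\frac{2\sqrt\vartheta}{\sigma}\big(u_k-\overline{\varrho(2\phi)}u_{k-1}\big),\qquad\mathsf Z_k=z_k-\overline{\varrho(\phi)}z_{k-1},\qquad\mathsf e_k=\frac{\mathsf Z_k}{|\mathsf Z_k|}.$$
Then
$$\mathsf U_{k+1}=(1-\vartheta)e^{2i\phi}\mathsf U_k+\sqrt\vartheta\,\mathsf g_{k+1}.\tag{23}$$
So $\mathsf U_k$ is a centered Gaussian with $\mathbb E|\mathsf U_k|^2\le1$, and each of its moments is bounded by an absolute constant.

From here on, the implied factor in $O(\cdot)$ may be a polynomial in $|\mathsf U_k|$ whose coefficients depend only on $J$. We omit the index $k$. By (22),
$$\mathsf Z_{k+1}=\varrho(\phi)\mathsf Z+a\sin(y^u/l)\,y^z,\qquad\sqrt K\sin(y^u/l)=\operatorname{Im}\mathsf U+O(1/K).$$
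The perturbation of $\mathsf Z$ has relative size at most $Ca/\phi\le CJK^{-3/2}$, uniformly in $\mathsf U$. We can therefore expand the logarithm:
$$\log\frac{\mathsf Z_{k+1}}{\mathsf Z}=\log\varrho(\phi)+\vartheta\big(\Theta+O(1/K)\big),\tag{24}$$
where
$$\Theta=4J\,\bar{\mathsf e}\,\operatorname{Im}\mathsf U\,\operatorname{Im}\mathsf e=J(\mathsf U-\bar{\mathsf U})(\bar{\mathsf e}^2-1).$$

Assign the frequency $\nu=2j-2j'+n$ to the monomial $\mathsf M=\mathsf U^j\bar{\mathsf U}^{j'}\mathsf e^n$. By (23) and (24),
$$\mathbb E_k\mathsf M_{k+1}=e^{i\nu\phi}\mathsf M+O(\vartheta).$$
For each of the finitely many monomials needed below, stationarity therefore gives
$$\mathbb E\mathsf M=O(\vartheta/\phi)=O(1/K)\qquad\text{if }\nu\ne0.\tag{25}$$

Let $\mathsf W=\mathsf U\bar{\mathsf e}^2=\mathsf X+i\mathsf Y$. It has frequency zero, while every term of $\Theta-J\mathsf W$ has nonzero frequency. Since $|\varrho(\phi)|\ge1-\vartheta$, equations (24) and (25) imply
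$$\Lambda/\vartheta\ge J\,\mathbb E\mathsf X-1+O(1/K).\tag{26}$$

*Step 3: two stationary identities.* By (23) and (24),
$$\mathsf W_{k+1}=\mathsf W-\vartheta(1+2i\operatorname{Im}\Theta)\mathsf W+\sqrt\vartheta\,\mathsf g_{k+1}\bar{\mathsf e}_{k+1}^2+O(\vartheta/K).$$
Both $\mathsf e_{k+1}$ and the error term are determined at time $k$, so they are independent of $\mathsf g_{k+1}$.

We use stationarity of $\mathbb E\mathsf X$ and $\mathbb E\mathsf Y^2$. In the resulting expectations, (25) lets us replace $\operatorname{Im}\Theta$ by $J\mathsf Y$, and $(\operatorname{Im}\mathsf e^2)^2$ by $1/2$. We obtain
$$\mathbb E\mathsf X=2J\,\mathbb E\mathsf Y^2+O(1/K),\qquad\mathbb E\big[(1+2J\mathsf X)\mathsf Y^2\big]=\tfrac14+O(1/K).$$
For large $K$, the second identity and Hölder's inequality give
$$\tfrac15\le(\mathbb E\mathsf Y^2)^{3/4}\Big(\mathbb E\big[(1+2J|\mathsf U|)^4|\mathsf U|^2\big]\Big)^{1/4}\le CJ(\mathbb E\mathsf Y^2)^{3/4}.$$
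Here $C$ does not depend on $J$ or $K$. Hence $\mathbb E\mathsf Y^2\ge cJ^{-4/3}$. The first identity and (26) now yield
$$\Lambda/\vartheta\ge cJ^{2/3}-1+O(1/K).$$
This is positive if first $J$ and then $K$ are large. Lemma 9 completes the proof. ∎

## D Proofs of Results in Section 5

*Proof of Theorem 5.* We return to the original units.

*Attaining the rate.* Take $\alpha=1/L$ and $q=A\tau/\kappa$ with $A\ge1$, and suppose that $q\le1/2$. Since $\tau\ge\sqrt\kappa$, we have $p=q$. By (4),
$$\ell=\frac{\sigma\sqrt\kappa}{\mu(A\tau)^{3/2}},\qquad\Gamma=\frac{\sqrt\kappa\,\omega(\ell)}{\mu A\tau}\le\frac1A,\qquad\rho=\frac1{A\tau}.$$
For a large absolute $A$, Theorem 2 gives $\lambda(\alpha,\beta)\ge c/\tau$.

If instead $A\tau/\kappa>1/2$, take $\beta=0$. The map $x\mapsto x-\nabla f(x)/L$ contracts by $1-1/\kappa$. Coupling with the same additive noise gives $\lambda(1/L,0)\ge1/\kappa\ge c/\min\{\kappa,\tau\}$.

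*No parameters do better.* First take zero noise and a scalar quadratic of curvature $h/\alpha$. The characteristic polynomial is
$$\zeta^2-(1+\beta)(1-h)\zeta+\beta(1-h).$$
If $h=\alpha L\ge2$, it has a root at most $-1$, so $\lambda(\alpha,\beta)=0$. We may thus assume $\alpha L<2$, which gives $m<2/\kappa\le1/16$.

Now take $h=m$, and let $\zeta_1$ be the largest modulus of a root. The discriminant has the sign of $q^2-m$.

- If $q^2\le m$, then $\zeta_1\ge\zeta_1^2=\beta(1-m)\ge1-2q-m$.
- If $q^2>m$, the roots satisfy $0\le\zeta_2\le\zeta_1$, $\ \zeta_2\le1-q/2$ and $(1-\zeta_1)(1-\zeta_2)=m$. Hence $\zeta_1\ge1-2m/q$.

In both cases $\zeta_1\ge1-2\rho-m\ge7/16$. Therefore
$$\lambda(\alpha,\beta)\le-\log\zeta_1\le C(\rho+m)\le Cm/p.\tag{27}$$

If $q<m$, then $\rho<m$ and (27) gives $\lambda(\alpha,\beta)\le C/\kappa$. If $\alpha L<Cp^2$, then $m/p\le C\sqrt{\alpha L}/\kappa$, and the same bound follows. In all remaining cases, Theorem 4 shows that $\lambda(\alpha,\beta)>0$ requires $\Gamma\le C$.

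Assume $\Gamma\le C$ and put $t=p/m$. Then $t\ge m^{-1/2}\ge\sqrt{\kappa/2}$, and
$$\ell\ge\frac{\alpha\sigma}{p^{3/2}}=\frac{\sigma}{\mu\sqrt m\,t^{3/2}}\ge\frac{\sigma\sqrt\kappa}{\mu(2t)^{3/2}},\qquad\frac{\omega(\ell)}\mu=\frac{\Gamma q}{\sqrt m}\le\frac{Ct}{\sqrt\kappa}.$$
Either $\tau\le2t$, or (4) and the monotonicity of $\omega$ give $\tau\le\sqrt\kappa(1+\omega(\ell)/\mu)\le Ct$. By (27), $\lambda(\alpha,\beta)\le C/t\le C/\tau$.

Every choice of parameters therefore satisfies $\lambda(\alpha,\beta)\le C/\min\{\kappa,\tau\}$. ∎
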